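# On Multidimensional and Trellis Alphabets for the Gaussian Interference Channel with One Oblivious Receiver: The Second-Order Capacity Region in Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that lacks the interfering codebook is usually modeled by requiring the interfering codeword to look like a string of independent symbols. For the symmetric two-user Gaussian interference channel with one such receiver, discrete alphabets are known to come within a constant of the classical capacity. We determine how fast the remaining gap closes when that receiver knows more. It may know a $d$-dimensional alphabet. Alternatively, it may know any structure in which the past and future of the interfering codeword share at most $\nu$ nats, such as a trellis with $\mathrm e^\nu$ states.

For $\mathsf{SNR}\ge\epsilon$ and $\mathsf{INR}\ge(1+\epsilon)\mathsf{SNR}$, we find the entire capacity region up to $o(d^{-1/2})$ and $o(1/\nu)$, respectively, uniformly in the gains. If $\mathsf{INR}$ is also a fixed factor below the very strong interference threshold, the gap per user is asymptotically $(0.276\ldots)\sqrt{V/d}$ and $V\ln 2/(2\nu)$ nats, where $V$ is the dispersion of the direct link. In that regime, the gap of the original scalar model therefore does not vanish at high SNR, and the gap of its $d$-antenna version grows like $\sqrt d$.

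## I. Introduction

Strong interference is normally handled by decoding it, which requires the interferer's codebook. Dytso, Tuninetti and Devroye [1] observed that knowledge of the interferer's *alphabet* is nearly as useful. They studied the Gaussian interference channel with one oblivious receiver (G-IC-OR). In strong and very strong interference, a PAM input brings its sum-capacity to within $O(\log\log\mathsf{SNR})$ of that of the classical channel (G-IC).

A scalar alphabet and a full codebook are two extremes. A receiver may well know a neighbor's multidimensional constellation or trellis-coded modulation without knowing its outer code. We ask how much of the remaining gap the best structure of a given size can remove.

### A. Past Work

Oblivious terminals were introduced in [4] and developed in [5]. The gap of [1] was reduced in [2] to 3.34 bits per user for the whole symmetric capacity region. Two oblivious receivers were treated in [3]. These results bound the loss from above, and we know of no published lower bound on it. For a related problem with an MMSE constraint, [6] proves a penalty of order $1/d$ for $d$-dimensional inputs. Rates under trellis-coded interference were computed numerically in [7].

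Our two variance parameters are familiar from finite-blocklength theory [8], [9], although here the blocklength is unlimited. As in that theory, the converse must control the inner product of two independent codewords. Tan [10] recently proved a Gaussian limit for this inner product at the corner points of the multiple-access channel. We need a version that covers many sections of a codeword at once and gives exact independence from the input.

We borrow several other ideas.

- The functional $T_c$ below is the upward truncated variation, whose Brownian growth rate is given in [11, Fact 11]. Lemma 1 adapts the classical finite-buffer calculation [12].
- The use of the Poincaré and Talagrand inequalities in converses follows [13], [14].
- The construction combines random trellises [15], energy-tracking states [16], and the Jensen step of channel resolvability [17].

### B. Contributions and Paper Outline

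Section II defines the two models. Our results assume $\mathsf{SNR}\ge\epsilon$ and $\mathsf{INR}\ge(1+\epsilon)\mathsf{SNR}$, and the expansions are for large $d$ or $\nu$.

1. Section III bounds the output entropy of a nearly decodable input with limited dimension or memory. The noise may include an arbitrary codeword of the other user. The input need not be discrete, stationary or finite-state.
2. Section IV constructs finite constellations and trellises that meet this bound, including its constant.
3. Section V derives the capacity region to second order. One formula covers strong interference, very strong interference, and the transition between them.
4. Section VI evaluates the per-user gap and the sum-capacity loss, and draws the consequences for the model of [1].

### C. Notation

Information is measured in nats. We write $C(x)=\frac12\ln(1+x)$ and $[x]^+=\max(x,0)$. The density of i.i.d. $\mathcal N(0,s)$ coordinates, in any dimension, is $\varphi_s$. The letter $Z$ denotes a standard Gaussian vector and $G$ a standard Gaussian scalar.

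The $t$-th symbol of $X\in\mathbb R^n$ is $X(t)$. When $n=Nm$, we cut $X$ into *sections* $X_1,\dots,X_N$ of length $m$, and $X_J$ collects the sections in an interval $J$. We read $0/\|0\|$ as a fixed unit vector.

We use three standard facts.

- **Talagrand [18].** A law $P$ on $\mathbb R^n$ can be coupled with $Z$ at mean squared distance at most $2D(P\|\varphi_1)$.
- **Poincaré.** $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.
- **I-MMSE [19].** $\frac{d}{ds}I(X;\sqrt sX+Z)=\frac12\mathbb E\|X-\mathbb E[X|\sqrt sX+Z]\|^2$, and this is nonincreasing in $s$.

## II. Channel Model

Write $\mathsf S=\mathsf{SNR}$ and $\mathsf I=\mathsf{INR}$. Users 1 and 2 send $X,X'\in\mathbb R^n$ with $\mathbb E\|X\|^2,\mathbb E\|X'\|^2\le n$. The outputs are
$$Y^{(1)}=\sqrt{\mathsf S}X+\sqrt{\mathsf I}X'+Z^{(1)},\qquad Y^{(2)}=\sqrt{\mathsf I}X+\sqrt{\mathsf S}X'+Z^{(2)}.$$
Throughout, $\epsilon>0$ is fixed and
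$$\mathsf S\ge\epsilon,\qquad \mathsf I\ge(1+\epsilon)\mathsf S.\tag{1}$$

As in [1], all nodes know a finite-valued time-sharing variable $Q$. Transmitter $i$ maps $Q$, its uniform message and a random codebook index $F_i$ to a codeword. The messages and indices are independent given $Q$. Receiver 1 knows $(F_1,F_2)$, while receiver 2 knows only $F_2$.

The law of $X$ given $Q$, with the message and $F_1$ averaged out, is restricted in one of two ways.

- **Model B (blocks).** Consecutive blocks of $d$ symbols of $X$ are independent given $Q$.
- **Model M (memory).** $I\big(X(1),\dots,X(t);X(t+1),\dots,X(n)\,\big|\,Q\big)\le\nu$ for every $t$.

User 2's code is unrestricted. The codes of [1] satisfy these conditions with $d=1$ and $\nu=0$. Model M includes every hidden Markov source with at most $\mathrm e^\nu$ states.

Let $\mathcal C$ be the capacity region for vanishing average error probability. It is convex, since codes can be concatenated. It lies inside the classical region [20]
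$$R_1,R_2\le C(\mathsf S),\qquad R_1+R_2\le C(\mathsf S+\mathsf I).\tag{2}$$
We say that $\mathcal A$ is *within $g$ of* $\mathcal B$ if $([R_1-g]^+,[R_2-g]^+)\in\mathcal B$ for all $(R_1,R_2)\in\mathcal A$.

The following parameters let us treat both models together.

| | Model B | Model M |
|---|---|---|
| scale $\theta$ | $d^{-1/2}$ | $1/\nu$ |
| penalty $\Psi_v(\mu)$ | $\mathbb E[\sqrt{v/d}\,G-\mu]^+$ | $\mu/(\mathrm e^{2\nu\mu/v}-1)$ |
| section length $m$ | $d$ | $\lceil\nu^{1.9}\rceil$ |
| window length $K$ | $1$ | $\lceil\nu^{0.2}\rceil$ |
| cut cost $c$ | $0$ | $\nu$ |

In Model M, $\Psi_v(0)=v/(2\nu)$. All asymptotic notation refers to $\theta\to0$ and is uniform in the gains satisfying (1), in $n$, and in the inputs. In both models
$$\ln m=o(m\theta),\qquad K\sqrt{m\theta+c}=o(m\theta),\qquad c=o(Km\theta).\tag{3}$$
The function $\Psi_v$ is nonnegative, convex, nonincreasing and 1-Lipschitz. It also satisfies
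$$\Psi_v(-\mu)=\Psi_v(\mu)+\mu,\qquad \Psi_v(\mu)-[-\mu]^+\le\min(\theta,\theta^2/|\mu|)\ \text{ for }v\le1.\tag{4}$$

We study the channel through three *views* of the form
$$Y=\sqrt\gamma X+W,\qquad W=\sqrt\beta X'+\sqrt{1-\beta}\,Z.$$

| view $i$ | $Y$ | $\gamma_i$ | $\beta_i$ |
|---|---|---|---|
| 1 | $Y^{(1)}-\sqrt{\mathsf I}X'$ | $\mathsf S$ | $0$ |
| 2 | $Y^{(2)}/\sqrt{1+\mathsf S}$ | $\mathsf I/(1+\mathsf S)$ | $\mathsf S/(1+\mathsf S)$ |
| 3 | $Y^{(1)}/\sqrt{1+\mathsf I}$ | $\mathsf S/(1+\mathsf I)$ | $\mathsf I/(1+\mathsf I)$ |

Each view has an entropy deficit and a dispersion,
$$\Delta=\tfrac12\ln\big(2\pi\mathrm e(1+\gamma)\big)-\tfrac1nh(Y|Q)\ge0,\qquad V=\frac{2\gamma+\gamma^2(1-\beta^2)}{2(1+\gamma)^2},$$
written $\Delta_i$ and $V_i$ in view $i$. Put
$$\rho=\tfrac1nI(X;\sqrt{\mathsf I}X+Z|Q),\qquad b=\rho-\tfrac1nI(X;\sqrt{\mathsf S}X+Z|Q)\ge0.$$
Then $C(\mathsf S+\mathsf I)=C(\mathsf S)+C(\gamma_2)$, and
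$$\begin{aligned}
\tfrac1nI(X;Y^{(1)}|X',Q)&=C(\mathsf S)-\Delta_1=\rho-b,\\
\tfrac1nI(X';Y^{(2)}|Q)&=C(\mathsf S+\mathsf I)-\rho-\Delta_2,\\
\tfrac1nI(X,X';Y^{(1)}|Q)&=C(\mathsf S+\mathsf I)-\Delta_3.
\end{aligned}\tag{5}$$

Apply [2, Prop. 3 with $U_2=X_2$] with $n$ channel uses as one letter. It states that a rate pair is achievable if $R_1$, $R_2$ and $R_1+R_2$ are at most the three quantities in (5), respectively. Its random codewords concatenate conditionally independent copies of $X$, so they obey the model whenever $X$ does.

## III. Main Tool

For real numbers $w_1,\dots,w_N$, define
$$T_c(w)=\max_{\mathcal J}\sum_{J\in\mathcal J}\Big(\sum_{k\in J}w_k-c\Big),$$
where $\mathcal J$ ranges over the families, possibly empty, of disjoint intervals in $\{1,\dots,N\}$. The function $T_c$ is convex. It is nondecreasing and 1-Lipschitz in each coordinate.

We apply it to the fluctuations of $\xi(t)=\ln[\varphi_1(W(t))/\varphi_{1+\gamma}(Y(t))]$. The sum of $\xi(t)$ over section $k$ is
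$$\xi_k=mC(\gamma)+\frac{\gamma\|X_k\|^2+2\sqrt\gamma\langle X_k,W_k\rangle-\gamma\|W_k\|^2}{2(1+\gamma)}.\tag{6}$$
Let $G'_k=\langle X'_k/\|X'_k\|,Z_k\rangle$ and
$$\omega_k=2\sqrt{\beta(1-\beta)m}\,G'_k+(1-\beta)(\|Z_k\|^2-m).$$
By rotation invariance, the $\omega_k$ are i.i.d. and independent of $(Q,X,X')$. Moreover,
$$\|W_k\|^2=\beta\|X'_k\|^2+(1-\beta)m+\omega_k+2\sqrt{\beta(1-\beta)}\,(\|X'_k\|-\sqrt m)G'_k.\tag{7}$$
A *standard step* is a variable distributed as
$$\zeta=\frac{2\sqrt{\gamma m}\,G-\gamma\omega_1}{2(1+\gamma)},\qquad G\text{ independent of }\omega_1.\tag{8}$$
It has mean zero, variance $mV$ and third absolute moment $O(m^{3/2})$.

**Lemma 1.** *For i.i.d. standard steps, uniformly in $N\ge1$, $\mu\in\mathbb R$, $\gamma>0$ and $\beta\in[0,1)$,*
$$\big|\mathbb E\,T_c(\zeta_1-m\mu,\dots,\zeta_N-m\mu)-Nm\Psi_V(\mu)\big|\le Nm\,o(\theta)+2c.$$
*In Model M this also holds with a cut cost $c=\nu(1-o(1))$.*

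*Proof.* Call the expectation $F(\mu)$. The function $F(\mu)-Nm[-\mu]^+$ is at least $-c$ and is nonincreasing in $|\mu|$ on each half-line. By (4), the claim for $|\mu|\le A\theta$ therefore implies it for all $\mu$, with an extra error $Nm\theta/A$. Since $A$ is arbitrary, we may assume $|\mu|\le A\theta$ with $A$ fixed.

In Model B, $T_0(w)=\sum_k[w_k]^+$. The triple $(G,G'_1,(\|Z_1\|^2-m)/\sqrt{2m})$ has bounded second moments and converges in law to a standard Gaussian triple. The variable $\zeta/\sqrt m$ is a linear combination of it with bounded coefficients, which gives the claim.

In Model M, set $\tau=m/c^2\to0$, $a=c\mu$ and $w_k=(\zeta_k-m\mu)/c$. The cut cost becomes 1. The step $w_k$ has mean $-\tau a$, variance $\tau V$ and third absolute moment $O(\tau^{3/2})$. Let
$$T^{(k)}=T_1(w_1,\dots,w_k),\qquad y_k=\max_{0\le j\le k}\big(T^{(j)}+w_{j+1}+\dots+w_k\big)-T^{(k)}.$$
Considering whether $k$ lies in a chosen interval gives
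$$T^{(k)}=T^{(k-1)}+u_k,\qquad y_k=y_{k-1}+w_k-u_k+l_k\in[0,1],$$
where $u_k=[y_{k-1}+w_k-1]^+$ and $l_k=[-y_{k-1}-w_k]^+$. Thus $T^{(N)}$ is the total overflow of a unit buffer.

First let $V\ge v_0$ for a fixed $v_0>0$. Choose $f$ with
$$f'(y)=\frac{\mathrm e^{2ay/V}-1}{\mathrm e^{2a/V}-1}\quad\text{on }[0,1],$$
read as $f'(y)=y$ if $a=0$. Extend $f$ to $\mathbb R$ with uniformly bounded second and third derivatives. On $[0,1]$ we have $\frac V2f''-af'=\psi$, where $\psi=a/(\mathrm e^{2a/V}-1)$. Taylor's formula gives
$$\mathbb E[f(y_{k-1}+w_k)-f(y_{k-1})]=\tau\psi+O(\tau^{3/2}),$$
$$f(y_{k-1}+w_k)=f(y_k)+u_k+O(u_k^2+l_k^2).$$
Since $u_k+l_k\le|w_k|$, we have $u_k^2+l_k^2\le\tau^{1/4}(u_k+l_k)+\tau^{-1/4}|w_k|^3$. Also $\sum_k\mathbb El_k\le\mathbb ET^{(N)}+N\tau|a|+1$. Summing over $k$ yields
$$|\mathbb ET^{(N)}-N\tau\psi|\le1+O(\tau^{1/4})\big(\mathbb ET^{(N)}+N\tau+1\big).$$
The left side is therefore at most $2+o(N\tau)$. This is the claim, because $\psi/c=\Psi_V(\mu)+o(\theta)$.

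If $V<v_0$, add independent centered Gaussians to the steps to raise their variance to $\tau v_0$. By convexity this can only increase $\mathbb ET^{(N)}$. Hence
$$N\tau[-a]^+-1\le\mathbb ET^{(N)}\le N\tau\big([-a]^++v_0/2+o(1)\big)+2.$$
Since $0\le\psi-[-a]^+\le v_0/2$ and $v_0$ is arbitrary, the proof is complete. ∎

The next lemma extracts standard steps from arbitrary codewords. Write
$$D_Y=D(P_{Y|Q}\|\varphi_{1+\gamma}|P_Q),\qquad D_W=D(P_{W|Q}\|\varphi_1|P_Q).$$

**Lemma 2.** *In view 1 or 2, let $n=Nm$, let $X$ and $X'$ have mean zero given $Q$, and suppose $D_Y,D_W=O(n\theta)$. On an enlarged probability space we can write $\xi_k=\zeta_k+\eta_k+e_k$, where:*

- *the $\zeta_k$ are i.i.d. standard steps;*
- *$(\zeta_k)_k$ is independent of $(Q,X,(\eta_k)_k)$;*
- *$\sum_k\mathbb E|e_k|=o(n\theta)$.*

*Proof.* By (1), $\gamma$ is bounded away from zero, and $\beta$ is either zero or bounded away from zero. Put $\lambda=n\theta\ln m\ge N$. Call a sequence $(a_k)$ *small* if $\sum_k\mathbb Ea_k^2=O(\lambda)$. By Cauchy–Schwarz and (3), a small sequence has $\sum_k\mathbb E|a_k|=o(n\theta)$.

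*Step 1: heavy directions.* Given $Q$, use in each section an orthonormal basis that diagonalizes the covariance of $X_k$. Let $\sigma_j^2$, $1\le j\le n$, be the eigenvalues. Call direction $j$ *heavy* if $\sigma_j^2>4(1+\gamma)/\gamma$.

The conditional second moment $s_j$ of $Y/\sqrt{1+\gamma}$ in direction $j$ is at least $\gamma\sigma_j^2/(1+\gamma)$. Subadditivity and the Gaussian maximum-entropy bound give $D_Y\ge\frac12\mathbb E\sum_j(s_j-1-\ln s_j)$. Since $s-1-\ln s\ge s/3$ for $s\ge4$,
$$\mathbb E\sum_{j\text{ heavy}}\sigma_j^2=O(n\theta).\tag{9}$$
In particular, the expected number of heavy directions is $O(n\theta)$.

*Step 2: coupling.* Let $\Theta'$ list the integer parts of all the $\|X'_k\|^2$ and of all heavy coordinates of $X'$. Let $\Theta=(\Theta',(\lfloor\omega_k\rfloor)_k)$. In expectation, $\Theta$ has $O(n\theta)$ entries, with total absolute value $O(n)$. Comparing each entry with the law proportional to $\mathrm e^{-|j|/m}$ on $\mathbb Z$ gives
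$$H(\Theta|Q)\le O(n\theta)\ln(3m)+O(n/m)=O(\lambda).$$
The divergence of $W$ from $\varphi_1$ given $(Q,\Theta)$ is at most $D_W+H(\Theta|Q)$.

Apply Talagrand's inequality for each value of $(Q,\Theta)$. It generates, from $(Q,\Theta,W)$ and fresh randomness, a standard Gaussian $W^*$ independent of $(Q,\Theta)$ with
$$\mathbb E\|W-W^*\|^2=O(\lambda).\tag{10}$$
Given $Q$, the vector $X$ is independent of $(X',Z,W^*)$. Hence $W^*$ is independent of $(Q,X,\Theta)$, and so are the i.i.d. standard Gaussians $G_k=\langle X_k/\|X_k\|,W_k^*\rangle$.

Draw $\omega_k^*$ afresh from the law of $\omega_k$ given $\lfloor\omega_k\rfloor$, so that $|\omega_k^*-\omega_k|\le1$. Define $\zeta_k$ by (8) from $(G_k,\omega_k^*)$. These are i.i.d. standard steps, jointly independent of $(Q,X,\Theta')$.

*Step 3: norms.* Let $\tilde Y=\sqrt a\,\tilde X+\sqrt{1-a}\,\tilde Z$, with $\tilde Z$ standard Gaussian and independent of $\tilde X$, and with $a$ bounded away from zero. Suppose $\tilde Y$ can be coupled with a standard Gaussian vector at mean squared distance $O(\lambda)$. We claim that $(\|\tilde X_k\|-\sqrt m)$ is small.

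The sequence $(\|\tilde Y_k\|-\sqrt m)$ is small by the triangle inequality. Given $\tilde X$, the variance of $\|\tilde Y_k\|$ is at most 1 by Poincaré's inequality. So $\|\tilde Y_k\|$ is at mean squared distance at most 2 from $\sqrt{a\|\tilde X_k\|^2+(1-a)m}$. This last number differs from $\sqrt m$ by at least $\frac a2\big|\|\tilde X_k\|-\sqrt m\big|$, which proves the claim.

When $\beta>0$, apply the claim to $W$, using (10). Also apply it to $(\sqrt\gamma X+W^*)/\sqrt{1+\gamma}$, using (10) and Talagrand's inequality for $Y$. Thus both $(\sqrt\beta(\|X'_k\|-\sqrt m))$ and $(\|X_k\|-\sqrt m)$ are small.

*Step 4: the inner product.* Let $P_k$ project onto the heavy directions of section $k$. Let $\hat X'_k$ be $P_kX'_k$ with its coordinates rounded down. Then
$$\begin{aligned}\langle X_k,W_k\rangle={}&\sqrt m\,G_k+\sqrt\beta\langle X_k,\hat X'_k\rangle+(\|X_k\|-\sqrt m)G_k\\&+\langle X_k,(1-P_k)(W_k-W_k^*)\rangle\\&+\big\langle X_k,P_k\big(\sqrt\beta(X'_k-\hat X'_k)+\sqrt{1-\beta}Z_k-W_k^*\big)\big\rangle.\end{aligned}$$
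The third term is small by Step 3.

If a vector $z$ is independent of $X$ given $Q$, then $\mathbb E[\langle X_k,z\rangle^2|Q]=\sum_j\sigma_j^2\,\mathbb E[z_j^2|Q]$, summed over the directions of section $k$. The fourth term involves only bounded eigenvalues, so it is small by (10). In the fifth, every coordinate of $z$ has conditional second moment at most 9, so the term is small by (9).

Substitute this decomposition and (7) into (6). The result is $\zeta_k$, plus a function $\eta_k$ of $(Q,X,\Theta')$, plus a small sequence. ∎

**Theorem 3.** *Let $X$ obey Model B or M, with $n=Nm$ and $b=O(\theta)$. Then, for $i=1,2$,*
$$\Delta_i\ge\Psi_{V_i}\big(\rho-C(\gamma_i)\big)-o(\theta)-c/n.$$

*Proof.* Drop the index $i$ and put $\mu=\rho-C(\gamma)$. Center $X$ and $X'$ given $Q$. This changes no entropy or mutual information and does not increase the powers. All densities below are conditional on $Q$.

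Realize $U=\sqrt{\mathsf I}X+\tilde Z$ so that $Y$ is a multiple of $U$ plus a vector independent of $(X,U)$ given $Q$. In view 2, take $\tilde Z=Z$. In view 1, this is possible because $\mathsf I>\mathsf S$.

Data processing gives $h(Y|Q)\le n\rho+h(W|Q)$. Therefore
$$0\le D_W\le n(\Delta+\mu),\qquad n\Delta=D_Y+\delta,\qquad \delta:=\frac n2-\frac{\mathbb E\|Y\|^2}{2(1+\gamma)}\ge0.\tag{11}$$
In particular $\Delta\ge[-\mu]^+$. By (4), this proves the claim up to $\theta/A$ when $|\mu|\ge A\theta$. We may thus assume $|\mu|\le A\theta$ for a fixed $A$, and also $\Delta\le\Psi_V(\mu)=O(\theta)$. By (11), Lemma 2 applies.

*Step 1: selecting intervals.* Extend $(\zeta_k)$ to an i.i.d. sequence on $\mathbb Z$ and put $w_k=\zeta_k-m\mu$. Cut $\mathbb Z$ into windows of length $K$, with an independent uniform offset. In each window choose a family attaining $T_c$, breaking ties by a fixed rule. Intersect the chosen intervals with $\{1,\dots,N\}$ and call the resulting family $\mathcal J$.

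The family $\mathcal J$ is independent of $(Q,X,(\eta_k)_k)$. By stationarity, it covers every index with the same probability $\alpha$. The intersection creates at most one new starting point, so Lemma 1 and (3) give
$$\mathbb E\sum_{J\in\mathcal J}\Big(\sum_{k\in J}w_k-c\Big)\ge\frac NK\,\mathbb ET_c(w_1,\dots,w_K)-c\ge n\Psi_V(\mu)-o(n\theta)-c.\tag{12}$$

*Step 2: change of measure.* Define
$$\imath_J=\ln\frac{p(U_J|X_J)}{p(U_J)},\qquad \Lambda_J=\ln\frac{\varphi_1(W_J)}{p(Y_J)}-\imath_J.$$
Weighting by $\mathrm e^{-\imath_J}$ makes $X_J$ conditionally independent of $(U_J,Y_J)$ and preserves both marginals. Since $\varphi_1(y-\sqrt\gamma x)$ integrates to 1 in $y$, we obtain $\mathbb E\mathrm e^{\Lambda_J}=1$. Grouping the intervals of length at most $K$ by their starting points, Jensen's inequality gives
$$\mathbb E\sum_{J\in\mathcal J}\Lambda_J\le N\ln(1+K).$$

For a fixed family $\mathcal F$, let $q_{\mathcal F}$ be the product of $p(y_J)$ over $J\in\mathcal F$ and of $\varphi_{1+\gamma}$ over the uncovered sections. Each $q_{\mathcal F}$ is a probability density, and there are at most $3^N$ families. Hence $\mathbb E\ln[q_{\mathcal J}(Y)/p(Y)]\le N\ln3$. Since
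$$\ln\frac{p(Y_J)}{\varphi_{1+\gamma}(Y_J)}=\sum_{k\in J}\xi_k-\imath_J-\Lambda_J,$$
we conclude that
$$D_Y\ge\mathbb E\sum_{J\in\mathcal J}\Big(\sum_{k\in J}\xi_k-\imath_J\Big)-o(n\theta).\tag{13}$$

*Step 3: the terms $\xi_k$.* Because $\mathbb E\|W\|^2\le n$, we have $\sum_k\mathbb E\xi_k\ge nC(\gamma)-\delta$. The independence in Lemma 2 then gives
$$\mathbb E\sum_{J\in\mathcal J}\sum_{k\in J}\xi_k\ge\mathbb E\sum_{J\in\mathcal J}\sum_{k\in J}\zeta_k+\alpha nC(\gamma)-\delta-o(n\theta).\tag{14}$$

*Step 4: the terms $\imath_J$.* For $U^s=\sqrt sX+\tilde Z$, put
$$\mathcal I_J(s)=I(X_J;U^s_J|Q),\qquad a_k(s)=I(X;U^s_k|U^s_1,\dots,U^s_{k-1},Q).$$
The difference $\mathcal I_J(s)-\sum_{k\in J}a_k(s)$ is the conditional mutual information between $U^s_J$ and the earlier sections of $U^s$. By data processing and the model,
$$0\le\mathcal I_J(s)-\sum_{k\in J}a_k(s)\le c.\tag{15}$$

Let $\bar\imath_J=\mathbb E[\imath_J|X,Q]$. The gradient of $\imath_J$ in $\tilde Z_J$ is $\sqrt{\mathsf I}\,(X_J-\mathbb E[X_J|U_J,Q])$. The Poincaré and I-MMSE relations give
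$$\mathbb E(\imath_J-\bar\imath_J)^2\le\frac{2\mathsf I}{\mathsf I-\mathsf S}\big(\mathcal I_J(\mathsf I)-\mathcal I_J(\mathsf S)\big).$$
The prefactor is bounded by (1). By (15), the nonnegative differences on the right sum to at most $nb+Nc$ over any partition into intervals. At most $K^2$ partitions suffice to include every interval of length at most $K$. Cauchy–Schwarz and (3) therefore give
$$\mathbb E\sum_{J\in\mathcal J}|\imath_J-\bar\imath_J|=O\Big(\sqrt{NK^2(nb+Nc)}\Big)=o(n\theta).$$
The family $\mathcal J$ is independent of the $\bar\imath_J$, and $\sum_ka_k(\mathsf I)=n\rho$. Using (15) again,
$$\mathbb E\sum_{J\in\mathcal J}\imath_J\le\alpha n\rho+c\,\mathbb E|\mathcal J|+o(n\theta).\tag{16}$$

Insert (14) and (16) into (13), and note that $\alpha n\mu=\mathbb E\sum_{J\in\mathcal J}m\mu|J|$. This shows that $n\Delta=D_Y+\delta$ is at least the left side of (12) minus $o(n\theta)$. ∎

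## IV. Discrete Inputs That Meet the Bound

**Theorem 4.** *For every $r\ge0$ there are $n$ and $(Q,X,X')$, obeying the model and the power constraints, such that, uniformly in $r$,*
$$\rho\le r+o(\theta),\qquad \Delta_i\le\Psi_{V_i}\big(r-C(\gamma_i)\big)+o(\theta)\quad(i=1,2,3).$$
*Given $Q$, the input $X$ takes finitely many values. In Model M it is generated by a trellis with at most $\mathrm e^\nu$ states at each time.*

*Proof.* Fix a view and put $\mu=r-C(\gamma)$. The construction will not depend on the view.

*Step 1: shells.* In $\mathbb R^m$, let
$$\mathcal E'=\{x:m-2\le\|x\|^2\le m-1\},\qquad \mathcal E=\Big\{x:m^2-2m\le\sum_t\lceil m\,x(t)^2\rceil\le m^2\Big\}.$$
Then $\mathcal E'\subset\mathcal E\subset\{m-3\le\|x\|^2\le m\}$. Let $P$ and $P'$ be the standard Gaussian law conditioned on $\mathcal E$ and $\mathcal E'$. Both have density at most $\kappa\varphi_1$, with $\kappa=O(\sqrt m)$.

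Give $X'$ i.i.d. sections with law $P'$, independent of $(Q,X)$. Then $W$ has density at most $\kappa^N\varphi_1$. Averaged over $Q$, the sections of $X$ will be i.i.d. with law $P$. In particular, $n\Delta=D_Y+O(N)$.

The direction of $W_k$ is uniform and independent of $(X_k,\|W_k\|,\omega_k)$. Multiply it by an independent $\chi_m$ radius to get a standard Gaussian $W_k^*$. Both $\|W_k\|$ and $\|W_k^*\|$ are within $O(1)$ of $\sqrt m$ in mean square, so $\mathbb E|\langle X_k,W_k-W_k^*\rangle|=O(1)$. Equations (6) and (7) now give i.i.d. standard steps with
$$\mathbb E|\xi_k-mC(\gamma)-\zeta_k|=O(1).\tag{17}$$

*Step 2: Model B.* Take $n=d$. Let $Q$ be a list of $\lceil\mathrm e^{dr}\rceil$ independent points with law $P$, and let $X$ be a uniformly chosen entry. Then $\rho\le r+(\ln2)/d$. Averaging over the other entries inside the logarithm gives
$$D_Y\le\ln\kappa+\mathbb E\ln(\mathrm e^{\xi_1-dr}+\kappa)\le\mathbb E[\xi_1-dr]^++O(\ln d).$$
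The bound on $\Delta$ follows from (17) and Lemma 1.

*Step 3: the trellis for Model M.* Take $N=K$, $n=Nm$ and $L=\lfloor\mathrm e^\nu/(m^2+1)\rfloor$. There are $L$ states at each time $0,\dots,n$. Each state at time $t-1$ has
$$\ell_t=2^{\lfloor tr/\ln2\rfloor-\lfloor(t-1)r/\ln2\rfloor}$$
outgoing branches. Every branch independently receives a uniform next state and an independent $\mathcal N(0,1)$ label. A path is specified by an initial state and $n$ branch indices, so there are $\Pi=L\prod_t\ell_t\le L\mathrm e^{nr}$ paths.

Choose a uniform path $\mathsf p$ and overwrite its labels with $X\sim P^{\otimes N}$. Let $Q$ be the resulting trellis, with $\mathsf p$ unmarked. Call a path *admissible* if each of its sections lies in $\mathcal E$, and let $\Pi_Q$ count the admissible paths.

Relative to the experiment without overwriting, $(Q,\mathsf p)$ has density $\Pr[Z_1\in\mathcal E]^{-N}\mathbf 1\{\mathsf p\text{ is admissible}\}$. Hence, given $Q$, the path $\mathsf p$ is uniform over the admissible paths. The same formula gives $\mathbb E[\Pi/\Pi_Q]\le\kappa^N$.

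Append to the state the running sum of $\lceil mX(t)^2\rceil$ within the current section. The enlarged state takes at most $L(m^2+1)\le\mathrm e^\nu$ values. The admissible paths through an enlarged state form a product of pasts and futures. So past and future are independent given that state and $Q$, and Model M holds. Also $\rho\le(\ln\Pi)/n\le r+o(\theta)$ by (3).

*Step 4: the output divergence.* Let $\mathsf p'$ be an independent uniform choice among all $\Pi$ paths, with labels $\tilde X$. By the density bound on $W$, the bound on $\mathbb E[\Pi/\Pi_Q]$, and Jensen's inequality,
$$D_Y\le2N\ln\kappa+\mathbb E\ln\mathbb E\bigg[\prod_t\frac{\varphi_1(Y(t)-\sqrt\gamma\tilde X(t))}{\varphi_{1+\gamma}(Y(t))}\,\bigg|\,X,W,\text{ the branches and states of }\mathsf p\bigg].$$
A branch shared by $\mathsf p$ and $\mathsf p'$ contributes $\mathrm e^{\xi(t)}$. Any other branch contributes an independent factor of mean 1.

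The state of $\mathsf p'$ is uniform initially and after each unshared branch. So the probability that the maximal runs of shared times form a given family $\mathcal F$ is at most
$$\prod_{J\in\mathcal F}\frac1L\prod_{t\in J}\frac1{\ell_t}\le\prod_{J\in\mathcal F}\frac2L\,\mathrm e^{-r|J|}.$$
Such a family is determined by its $2|\mathcal F|$ boundary points in $\{0,\dots,n\}$. Hence $\sum_{\mathcal F}m^{-2|\mathcal F|}\le(1+1/m)^{n+1}\le\mathrm e^{N+1}$. With $\nu'=\ln(L/2)-2\ln m=\nu-O(\ln\nu)$, we obtain
$$D_Y\le\mathbb E\,T_{\nu'}\big(\xi(1)-r,\dots,\xi(n)-r\big)+O(N\ln m).\tag{18}$$

*Step 5: from symbols to sections.* The law of $\xi$ does not depend on $r$. As in Lemma 1, it therefore suffices to bound (18) for $|\mu|\le A\theta$.

Call a section *bad* if some initial partial sum of its terms $\xi(t)-r$ exceeds $\nu^{0.99}$ in absolute value. If $X$ and $X'$ were standard Gaussian, the variables $\xi(t)-C(\gamma)$ would be i.i.d., centered and uniformly subexponential. Each would be half the difference of two squared standard Gaussians. Bernstein's inequality and the density bounds thus give
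$$\Pr[\text{bad}]\le2m\kappa^2\exp\big(-\Omega(\nu^{0.08})\big).$$
By Cauchy–Schwarz, setting all terms in bad sections to zero changes the sequence by $o(N)$ in expected $\ell^1$ norm.

After this change, round the boundary points of every interval down to multiples of $m$. The intervals remain disjoint, and each sum changes by at most $2\nu^{0.99}$. An interval that becomes empty had a negative contribution and can be dropped.

Restoring the bad sections and using (17), the expectation in (18) is at most
$$\mathbb E\,T_{\nu'-2\nu^{0.99}}(\zeta_1-m\mu,\dots,\zeta_N-m\mu)+O(N).$$
By Lemma 1 and (3), this is $n\Psi_V(\mu)+o(n\theta)$.

Finally, in both models, Carathéodory's theorem replaces $Q$ by a variable with at most five values and the same $(\rho,\Delta_1,\Delta_2,\Delta_3)$. Every value of $Q$ satisfies the model and the power constraints. ∎

## V. The Capacity Region to Second Order

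**Theorem 5.** *Assume (1). For $r\ge0$, let*
$$\bar R_1(r)=C(\mathsf S)-\Psi_{V_1}\big(r-C(\mathsf S)\big),\qquad \bar R_2(r)=C(\mathsf S)-\Psi_{V_2}\Big(C\big(\tfrac{\mathsf I}{1+\mathsf S}\big)-r\Big),$$
$$\mathcal R=\bigcup_{r\ge0}\big\{(R_1,R_2):0\le R_i\le[\bar R_i(r)]^+,\ i=1,2\big\}.$$
*In both models, each of $\mathcal C$ and $\mathcal R$ is within $o(\theta)$ of the other, uniformly in $(\mathsf S,\mathsf I)$.*

*Proof.* By (4),
$$\bar R_1(r)=r-\Psi_{V_1}\big(C(\mathsf S)-r\big),\qquad \bar R_2(r)=C(\mathsf S+\mathsf I)-r-\Psi_{V_2}\big(r-C(\gamma_2)\big).\tag{19}$$

*Achievability.* Points on the axes are achieved by silencing one user. For the other points, use Theorem 4. The first two quantities in (5) are then at least $\bar R_1(r)-o(\theta)$ and $\bar R_2(r)-o(\theta)$.

By (1), the difference $C(\gamma_2)-C(\gamma_3)=\frac12\ln\frac{1+\mathsf I}{1+\mathsf S}$ is bounded away from zero. Monotonicity, the Lipschitz property and (4) give
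$$\Delta_3\le[C(\gamma_2)-r]^++o(\theta).$$
By (19), $\bar R_1(r)+\bar R_2(r)\le C(\mathsf S+\mathsf I)-[C(\gamma_2)-r]^+$. So the third constraint also holds up to $o(\theta)$.

*Converse.* Let $(R_1,R_2)\in\mathcal C$ and fix $A\ge1$.

Suppose first that $R_1+R_2\le C(\mathsf S+\mathsf I)-2A\theta$, and take $r=R_1+A\theta$. The argument of $\Psi_{V_i}$ in the definition of $\bar R_i(r)$ is at least $A\theta-(C(\mathsf S)-R_i)$. Since $R_i\le C(\mathsf S)$, it follows that $\bar R_i(r)\ge R_i-\theta/A$ for both users.

Otherwise, take a sufficiently long code, padded with zeros so that $m$ divides $n$. Give $X'$ to receiver 1. Fano's inequality, data processing and (5) yield
$$R_1\le C(\mathsf S)-\Delta_1+\theta^2=\rho-b+\theta^2,\qquad R_2\le C(\mathsf S+\mathsf I)-\rho-\Delta_2+\theta^2.$$
Adding these gives $b\le2A\theta+2\theta^2$, so Theorem 3 applies. We may take $n$ so large that $c/n\le\theta^2$. By (19), $R_i\le\bar R_i(\rho)+o(\theta)$ for both users.

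Since $A$ is arbitrary, the theorem follows. ∎

## VI. Gap to the Classical Capacity

Let $\mathrm{gap}$ be the least $g$ for which the classical region (2) is within $g$ of $\mathcal C$. Recall that
$$V_1=\frac{\mathsf S(\mathsf S+2)}{2(1+\mathsf S)^2},$$
and let $z_0=0.276\ldots$ solve $\mathbb E[G-z_0]^+=z_0$.

**Corollary 6.** *Assume (1) and $\mathsf I\le\mathsf S(1+\mathsf S)/(1+\epsilon)$. Then*
$$\mathrm{gap}=z_0\sqrt{\frac{V_1}{d}}+o(d^{-1/2})\quad\text{(Model B)},\qquad \mathrm{gap}=\frac{V_1\ln2}{2\nu}+o(1/\nu)\quad\text{(Model M)}.$$
*Under (1), these expressions remain lower bounds for all $\mathsf I\le\mathsf S(1+\mathsf S)$.*

*Proof.* Let $g_i$ solve $\Psi_{V_i}(g_i)=g_i$. The stated leading terms equal $g_1$.

For $\mathsf I\le\mathsf S(1+\mathsf S)$, the region (2) has corners $(C(\mathsf S),C(\gamma_2))$ and $(C(\gamma_2),C(\mathsf S))$. Take $r=C(\mathsf S)+\mu$. By (19), the pair $(\bar R_1,\bar R_2)$ falls short of the first corner by
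$$\Psi_{V_1}(\mu)\qquad\text{and}\qquad\mu+\Psi_{V_2}\big(r-C(\gamma_2)\big).$$
The larger shortfall is at least $g_1$, which proves the lower bound.

Under the stronger hypothesis, $C(\mathsf S)-C(\gamma_2)$ is bounded away from zero. Then $\mu=g_1$ makes both shortfalls $g_1+o(\theta)$. Likewise, $r=C(\gamma_2)-g_2$ comes within $g_2+o(\theta)$ of the second corner. We have $g_2\le g_1$, because $\gamma_2\le\mathsf S$ implies $V_2\le V_1$. Convexity of $\mathcal C$ completes the proof. ∎

The gap is thus decided at the corner where user 1 has its full rate. This is the corner that the scheme of [1] does not reach.

**Corollary 7.** *Assume (1), and let $\sigma=C(\gamma_2)-C(\mathsf S)$. The sum-capacity falls short of the classical one by $\Psi_v(|\sigma|)+o(\theta)$, where $v=(\sqrt{V_1}+\sqrt{V_2})^2$ in Model B and $v=V_1+V_2$ in Model M. At $\mathsf I=\mathsf S(1+\mathsf S)$, the leading terms are*
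$$\frac{\sqrt{V_1}+\sqrt{V_2}}{\sqrt{2\pi d}}\qquad\text{and}\qquad\frac{V_1+V_2}{2\nu}.$$

*Proof.* Write $\Psi_{V_i}(\mu)=s_i\psi(\mu/s_i)$ with $\psi$ convex, where $s_i=\sqrt{V_i/d}$ or $s_i=V_i/(2\nu)$. The arguments of $\Psi$ in $\bar R_1$ and $\bar R_2$ sum to $\sigma$. By Jensen's inequality, the least total penalty is
$$(s_1+s_2)\,\psi\big(\sigma/(s_1+s_2)\big)=\Psi_v(\sigma).$$
It is attained at an $r$ between $C(\mathsf S)$ and $C(\gamma_2)$. For small $\theta$, both rates are positive there and their sum exceeds $C(\mathsf S)$, so points on the axes are irrelevant. The classical sum-capacity is $2C(\mathsf S)-[-\sigma]^+$, and $\Psi_v(\sigma)-[-\sigma]^+=\Psi_v(|\sigma|)$. ∎

**Corollary 8.** *Consider the oblivious model of [1], under (1).*

1. *If $\mathsf I\le\mathsf S(1+\mathsf S)$, the per-user gap is at least a positive constant depending only on $\epsilon$. At $\mathsf I=\mathsf S(1+\mathsf S)$, so is the sum-capacity loss.*
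2. *Give each node $d$ antennas, with gain matrices $\sqrt{\mathsf S}$ and $\sqrt{\mathsf I}$ times the identity, and power $d$ per transmitter. If $\mathsf I\le\mathsf S(1+\mathsf S)/(1+\epsilon)$, the gap is $(z_0+o(1))\sqrt{dV_1}$ nats per user per vector channel use.*

*Proof.* The codes of [1] obey Model M for every $\nu$, and $V_1$ is bounded away from zero. The error terms in Corollaries 6 and 7 are uniform, so fixing one sufficiently large $\nu$ proves part 1.

For part 2, every $d$-antenna code obeys Model B. Conversely, the Model B scheme of Theorem 4 uses conditionally i.i.d. vector symbols, as [1] requires. Multiply Corollary 6 by $d$. ∎

## VII. Conclusion

For the symmetric channel under (1), we found the capacity region to second order when the oblivious receiver knows a $d$-dimensional alphabet or a structure with $\nu$ nats of memory. To this order, finite trellises are optimal among all inputs with that much memory. The constant gap of [2] cannot be replaced by one that vanishes at high SNR, or by one that is independent of the number of antennas.

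Our remainder terms are not explicit, so they give no numerical value for the gap at $d=1$. We have not treated weak interference, asymmetric gains, or two oblivious receivers.
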